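\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{mechanism}{Mechanism}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\SW}{\mathsf{SW}}
\newcommand{\FA}{\mathsf{FA}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\alg}{\mathcal{A}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lab}{\operatorname{lab}}
\newcommand{\cost}{\operatorname{cost}}

\title{A $32/21$-Approximate Non-obviously Manipulable Mechanism for Hedonic Games with Friends Appreciation Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study welfare maximization under non-obvious manipulability (NOM) in Hedonic Games with Friends Appreciation ($\FA$) preferences, where each of $n$ agents values a friend at $1$ and an enemy at $-1/n$. Flammini, Fomenko and Varricchio gave a deterministic polynomial-time NOM mechanism with approximation ratio $4+o(1)$.

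We lower the ratio to $32/21<1.524$, and to $4/3$ on instances where all friendships are mutual. The mechanism is deterministic, and its running time is a polynomial of very large degree. A simpler NOM mechanism achieves ratio $2$ in time $O(n^4)$. Both rely on a transformation that makes any deterministic algorithm for $\FA$ games NOM without lowering its welfare on any instance.

We also show that maximizing the welfare is NP-hard to approximate within some constant larger than $1$. Hence there is no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}
In a Hedonic Game (HG)~\cite{DG80}, agents are to be divided into coalitions, and each agent cares only about who shares her coalition. One of the simplest classes of HGs is given by \emph{friends appreciation} ($\FA$) preferences~\cite{DBHS06}. Here an agent wants as many friends as possible and, subject to that, as few enemies as possible. With $n$ agents, the standard numerical representation gives value $1$ to a friend and $-1/n$ to an enemy. The \emph{social welfare} of a partition is the total utility of the agents.

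A designer who aims at high welfare has to ask the agents who their friends are, and they may lie. Ruling out all profitable lies, as \emph{strategyproof} (SP) mechanisms do, is costly. The known deterministic SP mechanism has an approximation ratio linear in $n$, and no deterministic SP mechanism has a ratio below $2$~\cite{FKV22}. \emph{Non-obvious manipulability} (NOM)~\cite{TM20} only rules out lies that improve an agent's best or worst possible outcome.

Flammini, Fomenko and Varricchio~\cite{FFV25} brought NOM to $\FA$ games. They proved that an optimal mechanism with suitable tie-breaking is NOM, that computing an optimum is NP-hard, and that a NOM mechanism achieves ratio $4+o(1)$ in polynomial time. To our knowledge, no better deterministic ratio was known, even without incentive constraints. This leaves two questions: how well can the welfare be approximated in polynomial time, and how much of that must be given up for NOM?

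\paragraph{Our Contribution.}
Our main result is a deterministic polynomial-time NOM mechanism for $\FA$ games with ratio $32/21<1.524$ (Theorem~\ref{thm:main}). When all declared friendships are mutual, the same mechanism has ratio $4/3$. Thus a polynomial-time NOM mechanism has a better guarantee than any deterministic SP mechanism, whatever the running time of the latter. The degree of our polynomial is very large, so we also give a combinatorial NOM mechanism with ratio $2$ and running time $O(n^4)$ (Theorem~\ref{thm:two}). All these ratios hold for every $n$.

We first show that NOM costs no welfare in these games. A local search turns any deterministic algorithm into a NOM mechanism that is at least as good on every instance (Theorem~\ref{thm:nom}). What remains is an optimization problem, and we prove that it has no polynomial-time approximation scheme unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}).

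The difficulty in approximating the welfare is that it is a difference: a reward for friendships minus a penalty for large coalitions. Rounding a semidefinite program into three coalitions keeps most of the reward, but adds a penalty of about $1/3$ per agent. Cutting a spanning forest into small pieces earns about $1$ per agent with almost no penalty. In a suitable average of the two solutions these terms cancel. Agents of very high degree prevent the forest from being cut cheaply, and we handle them by enumeration.

\paragraph{Related Work.}
The closest work is~\cite{FFV25}. Our proof of NOM uses its octopus graphs, its description of an agent's worst coalition, and its idea of testing an outcome against mergers. The new point is that three local conditions can replace optimality in that argument. Flammini, Kodric and Varricchio~\cite{FKV22} introduced the mechanism that returns the connected components of the friendship graph. They also gave a randomized mechanism that is SP in expectation and has ratio $4$.

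Ferraioli, Fomenko and Varricchio~\cite{FeFV25} designed NOM mechanisms that essentially match the best known algorithms for additively separable and fractional HGs with continuous scores. Their ratio in the additively separable case is $n$, and, as they point out, NOM need not survive a restriction of the allowed scores. In fair division, Psomas and Verma~\cite{PV22} gave a black-box reduction from NOM mechanisms to algorithms. Other objectives for $\FA$ games include egalitarian welfare~\cite{EFV25} and Nash welfare~\cite{PS26}.

Our semidefinite program is the standard one for correlation clustering~\cite{CGW05,Swamy04}, and the rounding is due to Frieze and Jerrum~\cite{FJ97}. This program has also been rounded for modularity, another objective with terms of both signs, where the guarantees are additive~\cite{KMM21,GM26}. Our bound on the negative terms follows that line of work, and the spanning forest is what makes our guarantee multiplicative. Our hardness proof follows the idea of Dahlhaus et al.~\cite{DJPSY94} of encoding \textsc{Max-Cut} as a cut problem with three terminals.

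\section{Preliminaries}

\paragraph{Hedonic Games and Friends Appreciation preferences.}
Let $\agents=\{1,\dots,n\}$, with $n\ge2$. Agent $i$ divides $\agents\setminus\{i\}$ into her friends $F_i$ and her enemies $E_i$. Her utility for a coalition $C\ni i$ is
\[
u_i(C)=|C\cap F_i|-\tfrac1n|C\cap E_i| .
\]
An outcome is a partition $\pi$ of $\agents$, and $u_i(\pi)$ is the utility of $i$ for her coalition in $\pi$. An instance is \emph{symmetric} if $j\in F_i$ implies $i\in F_j$.

\paragraph{Graph Representation.}
The \emph{friendship graph} $G$ has an arc $(i,j)$ whenever $j\in F_i$. The words neighbor, connected, component and forest always ignore directions. We write $f$ for the number of arcs, and $f_\pi$ for the number of arcs inside the coalitions of $\pi$. For disjoint sets $C$ and $D$, we write $w(C,D)$ for the number of arcs between them, in either direction.

\paragraph{Social Welfare and Optimum.}
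Let $\SW(\pi)=\sum_i u_i(\pi)$ and $\opt=\max_\pi\SW(\pi)$. An algorithm is a \emph{$\rho$-approximation} if its output always has welfare at least $\opt/\rho$. Put $\lambda=1+1/n$. Counting ordered pairs within coalitions, as in~\cite{FKV22}, gives
\begin{equation}\label{eq:sw}
\SW(\pi)=\lambda f_\pi-\frac1n\sum_{C\in\pi}|C|(|C|-1)=\lambda f_\pi-\frac1n\sum_{C\in\pi}|C|^2+1 .
\end{equation}
In particular, $n\cdot\SW(\pi)$ is an integer, and merging two coalitions $C$ and $D$ changes it by
\begin{equation}\label{eq:merge}
(n+1)\,w(C,D)-2|C||D| .
\end{equation}

\paragraph{Non-obvious Manipulability.}
Each agent $i$ makes a declaration $d_i$, which names an arbitrary subset of $\agents\setminus\{i\}$ as her friends. Her truthful declaration is $t_i$, and $\dd_{-i}$ denotes the declarations of the others. A mechanism $\mech$ maps declarations to partitions. All our mechanisms are deterministic, and choices that we leave open are made by a fixed rule.

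\begin{definition}[\cite{TM20}]
A mechanism $\mech$ is \emph{non-obviously manipulable} (NOM) if the following hold for all $i$, $t_i$ and $d_i$, where $u_i$ is the utility given by $t_i$.

\smallskip
\noindent\textbf{Condition 1:} $\max_{\dd_{-i}}u_i(\mech(t_i,\dd_{-i}))\ge\max_{\dd_{-i}}u_i(\mech(d_i,\dd_{-i}))$.

\smallskip
\noindent\textbf{Condition 2:} $\min_{\dd_{-i}}u_i(\mech(t_i,\dd_{-i}))\ge\min_{\dd_{-i}}u_i(\mech(d_i,\dd_{-i}))$.
\end{definition}

\subsection{Preliminary Results on Sparse and Dense Instances}
Let $\kappa$ be the partition of $\agents$ into the components of $G$. It is a good solution unless $f$ is comparable to $n$.

\begin{lemma}\label{lem:easy}
We have $\opt\le f$ and $\SW(\kappa)\ge\max\{f(1-f/n),\,f-n\}$. Consequently, if $f\le n/4$ or $f\ge4n$, then $\SW(\kappa)\ge\frac34\opt$. Moreover, if $f>n/4$, then $\opt\ge n/8$.
\end{lemma}
\begin{proof}
The bound $\opt\le f$ follows from $u_i\le|F_i|$. Since $f_\kappa=f$, equation~\eqref{eq:sw} gives $\SW(\kappa)\ge f-n$.

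A coalition that is connected by a set of $a$ arcs has at most $a+1$ members. Their total utility is therefore at least $\lambda a-a(a+1)/n=a(1-a/n)$. Summing over the components gives $\SW(\kappa)\ge f(1-f/n)$.

If $f>n/4$, choose $a=\min\{f,\lfloor n/2\rfloor\}\ge n/4$ arcs. By the same estimate, the components of the graph with only these arcs form a partition of welfare at least $a(1-a/n)\ge n/8$.
\end{proof}

\section{A NOM mechanism from any algorithm}
In this section we show that a mechanism is NOM as soon as its outcomes are locally optimal in the following sense.

\begin{definition}[Settled Partition]
A partition $\pi$ is \emph{settled} if, in the declared friendship graph,
\begin{enumerate}[label=(S\arabic*),leftmargin=3em]
\item every coalition is connected;
\item $(n+1)\,w(C,D)<2|C||D|$ for all distinct $C,D\in\pi$;
\item $(n+1)\,w(\{j\},C\setminus\{j\})\ge2(|C|-1)$ for all $C\in\pi$ and $j\in C$.
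\end{enumerate}
\end{definition}

Let $\alg$ be any deterministic algorithm that maps $\FA$ instances to partitions.

\begin{mechanism}\label{mech:settle}
Run $\alg$ on the declared instance, and start from the better of its output and $\kappa$. While the partition is not settled, perform one of the following steps: \emph{split} a coalition that violates (S1) into its components, \emph{merge} two coalitions that violate (S2), or \emph{detach} an agent who violates (S3) into a singleton.
\end{mechanism}

\begin{theorem}\label{thm:nom}
For $\FA$ preferences and every deterministic algorithm $\alg$, Mechanism~\ref{mech:settle} is NOM. On every declared instance, its welfare is at least that of $\alg$ and that of $\kappa$. It takes time $O(n^4)$ in addition to one call of $\alg$.
\end{theorem}

The proof needs two lemmas. The first limits how many friends a truthful agent can lose.

\begin{lemma}\label{lem:lose}
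If $i$ reports truthfully and $C$ is her coalition in a settled partition, then $|F_i\cap C|\ge\lceil n/2\rceil-|E_i|$.
\end{lemma}
\begin{proof}
Since $|F_i|=n-1-|E_i|$, the claim says that $|F_i\setminus C|<\lfloor n/2\rfloor$. This is clear if $C=\agents$. Otherwise, summing (S2) over the coalitions $D\ne C$ gives
\[
(n+1)|F_i\setminus C|\le(n+1)\,w(C,\agents\setminus C)<2|C|(n-|C|)\le2\left\lceil \tfrac n2\right\rceil\left\lfloor \tfrac n2\right\rfloor\le(n+1)\left\lfloor \tfrac n2\right\rfloor. \qedhere
\]
\end{proof}

The second says that the other agents can force $i$ into any large coalition. It extends the lemma of~\cite{FFV25} on octopus graphs from optimal partitions to settled ones.

\begin{lemma}\label{lem:octopus}
Let $H\subseteq\agents\setminus\{i\}$ with $|H|\ge\lceil n/2\rceil$. Suppose that each $j\in H$ declares the friends $(H\cup\{i\})\setminus\{j\}$, and that the agents outside $H\cup\{i\}$ declare no friends. Then, whatever $i$ declares, $H\cup\{i\}$ is a coalition of every settled partition.
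\end{lemma}
\begin{proof}
Suppose that two coalitions $C$ and $D$ meet $H$, named so that $i\notin D$. All neighbors of agents in $H$ lie in $H\cup\{i\}$, so (S1) gives $D\subseteq H$. Then $w(C,D)\ge2|D|$, which violates (S2). Hence one coalition $C$ contains $H$.

If $i\notin C$, then $C=H$ by (S1). The coalition $D$ of $i$ then satisfies $|D|\le n/2$ and $w(C,D)\ge|C|$, again violating (S2). So $H\cup\{i\}\subseteq C$.

Any further member $j$ of $C$ is incident to at most one arc, namely $(i,j)$. Condition (S3) would then give $n+1\ge2(|H|+1)\ge n+2$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nom}]
By~\eqref{eq:merge}, no step lowers the welfare. A split or detach step that increases the number of coalitions by $t$ raises $n\cdot\SW$ by at least $t$. By Lemma~\ref{lem:easy}, the welfare stays between $f-n$ and $f$. These steps therefore create at most $n^2$ coalitions in total, and so there are at most $n^2+n$ merges. Each step can be found and performed in time $O(n^2)$. It remains to verify NOM for an agent $i$.

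\emph{Condition 1.} Let $i$ be truthful, let each $j\in F_i$ declare $(F_i\cup\{i\})\setminus\{j\}$, and let the agents in $E_i$ declare no friends. By (S1), a coalition that meets $F_i\cup\{i\}$ is contained in it. By (S2), there is only one such coalition. So $i$ obtains $F_i\cup\{i\}$, which is the best coalition she can have.

\emph{Condition 2.} Put $q=\max\{0,\lceil n/2\rceil-|E_i|\}$, and note that $q\le|F_i|$. By Lemma~\ref{lem:lose}, the truthful declaration always gives $i$ utility at least $q-|E_i|/n$. Let $H$ consist of $E_i$ and $q$ true friends of $i$. Then $|H|\ge\lceil n/2\rceil$. By Lemma~\ref{lem:octopus}, for every $d_i$ there is a $\dd_{-i}$ that puts $i$ in the coalition $H\cup\{i\}$, where her utility is exactly $q-|E_i|/n$.
\end{proof}

Thus, for every $\rho$, a deterministic polynomial-time NOM $\rho$-approximation exists if and only if a deterministic polynomial-time $\rho$-approximation algorithm exists.

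\section{Computing a near-optimum is NP-hard}
We next strengthen the NP-hardness result of~\cite{FFV25} to hardness of approximation. We have not optimized the constant.

\begin{theorem}\label{thm:hard}
For $\FA$ preferences, approximating the maximum social welfare within a factor $1+\frac1{20000}$ is NP-hard.
\end{theorem}

We reduce from the following problem.
\begin{center}
\fbox{\parbox{0.9\linewidth}{
\textbf{\textsc{Max-Cut} problem}

\smallskip
\emph{Input:} An undirected graph $\Gamma$ without isolated vertices, possibly with parallel edges.

\emph{Output:} The largest number $\mu$ of edges crossing a bipartition of the vertices.}}
\end{center}
H\aa stad~\cite{Has01} proved that approximating the value $\mu$ within any constant factor smaller than $17/16$ is NP-hard.

\paragraph{Reduction.}
Replace each edge of $\Gamma$ by two opposite ordered pairs. Let $m$ be the number of these pairs and $\nu$ the number of vertices. Then $\nu\le m$ and $\mu\ge m/4$.

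The instance has three \emph{terminals}, numbered $1,2,3$. Every other agent has a \emph{menu}, which is a set of terminals, and she is a mutual friend of each terminal on her menu. A \emph{block} consists of the following agents.

\smallskip
\noindent\textbf{Leaves:} $100m$ agents with menu $\{1\}$.

\noindent\textbf{Vertex agents:} one agent $x$ with menu $\{1,2\}$ for each vertex $x$ of $\Gamma$.

\noindent\textbf{Gadgets:} for each of the $m$ pairs $(x,y)$, four new agents $x',y',a,b$. The agents $x'$ and $y'$ have menu $\{1,2\}$, agent $a$ has menu $\{1,3\}$, and agent $b$ has menu $\{2,3\}$. We add the five \emph{one-way arcs} $(x',x)$, $(y',y)$, $(x,a)$, $(a,b)$ and $(b,y)$.

\smallskip
We take three copies of the block, with the terminal numbers in the menus shifted cyclically by $0$, $1$ and $2$. There are no other arcs. Thus $n=3M$, where $M=1+104m+\nu\le106m$. Moreover, $f=3(200m+4(\nu+4m)+5m)\le675m$.

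\paragraph{The optimum in the reduced instance.}
The optimum is an affine function of $\mu$.

\begin{proposition}\label{prop:reduction}
In the reduced instance, $\opt=3\lambda\,(2(M-1)+3m+\mu)-M+1$.
\end{proposition}
\begin{proof}
We first construct a partition $\pi_0$ of this welfare, with one coalition for each terminal. In the unshifted block, send the leaves to terminal $1$, and send the vertex agents to terminals $1$ and $2$ according to a maximum cut. In each gadget, $x'$ follows $x$ and $y'$ follows $y$. If $x$ goes to $1$ and $y$ goes to $2$, send $a$ to $1$ and $b$ to $2$. Otherwise send both to $3$. This keeps $2(M-1)$ arcs at the terminals and $3m+\mu$ one-way arcs inside coalitions. Treat the other two blocks in the same way, with shifted numbers. Each coalition then has $M$ members, and~\eqref{eq:sw} gives the stated value.

Now let $\pi$ be any partition. We show that $\SW(\pi)\le\SW(\pi_0)$.

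\emph{Case 1: two terminals share a coalition.} Write $\SW(\pi)=\lambda f+1-\cost(\pi)$, where
\[
\cost(\pi)=\lambda(f-f_\pi)+\frac1n\sum_{C\in\pi}|C|^2 .
\]
The partition $\pi_0$ cuts at most $2(\nu+4m)+2m\le12m$ arcs per block. As $\lambda<1.01$, we get $\cost(\pi_0)\le36\lambda m+M<143m$.

Consider a coalition of $\pi$ with $j\ge1$ terminals. These terminals have $J=100jm\le n$ leaves. If the coalition contains $t$ of them, then its size and the arcs of the missing leaves contribute at least $t^2/n+2(J-t)\ge J^2/n$ to the cost. The values $j^2$ sum to at least $5$, so $\cost(\pi)\ge5(100m)^2/(318m)>157m$.

\emph{Case 2: the terminals are in different coalitions.} Let $\lab(v)$ be the number of the terminal in the coalition of $v$, or $0$ if there is none. Let $z$ be the number of agents with label $0$. Applying $c^2/n\ge2c/3-n/9$ to the sizes of the three terminal coalitions gives $\frac1n\sum_C|C|^2\ge M-2z/3$. Hence
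\begin{equation}\label{eq:score}
\SW(\pi)\le\lambda(f_\pi+z)-M+1 .
\end{equation}
Give a non-terminal agent \emph{score} $2$ if her label is on her menu, $1$ if her label is $0$, and $0$ otherwise. Give a one-way arc score $1$ if it lies inside a coalition, and $0$ otherwise. The total score is $f_\pi+z$.

Consider a gadget of the unshifted block, and write $[\cdot]$ for an indicator. Agent $x'$ and her arc together score at most $2+[\lab(x)\in\{1,2\}]$, and likewise for $y'$. We claim that $a$, $b$ and the three arcs of the path from $x$ to $y$ score at most
\[
5+[\lab(x)=1,\ \lab(y)=2]+[\lab(x)\notin\{1,2\}]+[\lab(y)\notin\{1,2\}] .
\]
If the scores of $a$ and $b$ sum to at most $2$, the total is at most $5$. If they sum to $3$, exactly one of the two has label $0$. Then the arc $(a,b)$ is cut, and the total is again at most $5$. If they sum to $4$, both labels are on the menus, and there are two possibilities.
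\begin{itemize}
\item Both labels are $3$. The total is then $5+[\lab(x)=3]+[\lab(y)=3]$.
\item The labels differ. The total is then at most $6$, with equality only if $\lab(x)=\lab(a)$ and $\lab(y)=\lab(b)$. In that event, either $(\lab(x),\lab(y))=(1,2)$ or one of these two labels is $3$.
\end{itemize}
This proves the claim. So the gadget scores at most $11+[\lab(x)=1,\ \lab(y)=2]$.

These last indicators sum to at most $\mu$ over the gadgets. The block therefore scores at most $2(100m+\nu)+11m+\mu=2(M-1)+3m+\mu$. The same holds for the shifted blocks, and~\eqref{eq:score} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We have $\opt\le f\le2700\mu$. An approximation with the stated ratio thus determines $\opt$ up to a one-sided error of $0.135\mu$. Solving the equation of Proposition~\ref{prop:reduction} for $\mu$ then gives a number in $[0.955\mu,\mu]$. Since $0.955>16/17$, computing such a number is NP-hard.
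\end{proof}

\section{Two approximation mechanisms}
By Theorem~\ref{thm:nom}, we may now concentrate on the welfare. We start with a simple mechanism, which shows why spanning forests are useful.

\subsection{A Combinatorial $2$-Approximation}

\begin{mechanism}\label{mech:two}
Choose a spanning tree in each component of $G$, keeping one arc for each tree edge. Let $\pi_T$ be an optimum partition of the instance $T$ on $\agents$ that has only these arcs. Apply Mechanism~\ref{mech:settle} with $\pi_T$ as the output of $\alg$.
\end{mechanism}

\begin{theorem}\label{thm:two}
For $\FA$ preferences, Mechanism~\ref{mech:two} is NOM, runs in time $O(n^4)$, and is a $2$-approximation.
\end{theorem}
\begin{proof}
The coalitions of $\pi_T$ are connected in $T$, since otherwise a split would improve it. So $\pi_T$ can be found by dynamic programming on the rooted trees. For a vertex $v$ and a size $c$, store the best total utility of the processed part of the subtree of $v$, given that the coalition of $v$ has size $c$. When a child with a coalition of size $c'$ is added, the two coalitions either stay apart or merge, and merging adds $\lambda-2cc'/n$. This takes time $O(n^3)$.

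Let $\SW^T$ be the welfare in $T$, and let $h$ be the number of arcs of $G$ outside $T$. By~\eqref{eq:sw},
\[
\opt\le\SW^T(\pi_T)+\lambda h,\qquad \SW(\pi_T)\ge\SW^T(\pi_T),\qquad \SW(\kappa)=\SW^T(\kappa)+\lambda h .
\]
The forest $T$ has fewer than $n$ arcs and the same components as $G$, so $\SW^T(\kappa)\ge0$ by Lemma~\ref{lem:easy}. Hence $\SW(\pi_T)+\SW(\kappa)\ge\opt$, and Theorem~\ref{thm:nom} gives all three claims.
\end{proof}

\subsection{A $32/21$-Approximation}
Fix the constants
\[
\eps=10^{-6},\qquad\beta=0.8753 .
\]
Call an instance \emph{critical} if $n\ge\eps^{-3}$ and $n/4<f<4n$. The other instances are handled by exhaustive search or by Lemma~\ref{lem:easy}. The following definitions and Lemmas~\ref{lem:frames}--\ref{lem:color} concern critical instances.

\paragraph{Hubs and frames.}
A \emph{hub} is an agent with at least $\eps^2n$ neighbors. The set $B$ of hubs satisfies
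\begin{equation}\label{eq:hubs}
|B|\le8/\eps^2\le8\eps n .
\end{equation}
A component of $G-B$ is \emph{small} if it has at most $1/\eps$ agents, and \emph{large} otherwise. Let $S$ be the union of the small components and $L$ the union of the large ones, and put $\ell=|L|$. No arc joins $S$ and $L$.

\begin{definition}[Frame]
A \emph{frame} is a partition of $B\cup S$ obtained as follows. Partition $B$ into nonempty sets $B_1,\dots,B_k$, with $k=0$ if $B=\emptyset$. Add each agent of $S$ to one of these sets, or leave her \emph{free}. The resulting sets $A_1,\dots,A_k$ are the \emph{anchors}. The parts of the frame are the anchors and, for each small component, the set of its free agents, if there are any. The \emph{profile} of the frame is the set of pairs $(B_j,|A_j|)$. A frame is \emph{best} if no frame with the same profile has more arcs inside its parts.
\end{definition}

For a given frame, let $g$ be the number of arcs inside its parts, and put
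\[
s=\sum_{j=1}^k|A_j|,\qquad Z=\frac1n\sum_{j=1}^k|A_j|^2 .
\]
Note that $\ell+s\le n$ and $Z\le s$.

\paragraph{The relaxation.}
Given a frame, let $U$ be the set whose elements, called \emph{units}, are the agents of $L$ and the anchors. Let $m_u$ be the number of agents in the unit $u$. An arc with an endpoint in $L$ has its other endpoint in $L\cup B$, so it joins two units. Let $E$ be the multiset of these arcs, regarded as pairs of units. For a matrix $X$ indexed by $U$, define
\[
P(X)=\sum_{(u,v)\in E}X_{uv},\qquad Q(X)=\frac1n\sum_{u,v\in U}m_um_vX_{uv} .
\]
Both functions depend only on the profile of the frame. Call $X$ \emph{feasible} if it is symmetric and positive semidefinite, with unit diagonal and nonnegative entries. Every feasible $X$ has $Q(X)\ge Z$. The relaxation is to maximize $P(X)-Q(X)$ over feasible $X$.

A partition $\tau$ of $U$ gives a feasible matrix $X^\tau$, whose entry is $1$ for units in the same part and $0$ otherwise. It also gives a partition $\hat\tau$ of $\agents$: replace each anchor by its members, and add the free parts of the frame as coalitions. The free parts have size at most $1/\eps$, so they contribute at most $1/\eps\le\eps n$ to $\frac1n\sum_C|C|^2$. By~\eqref{eq:sw},
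\begin{equation}\label{eq:extend}
\SW(\hat\tau)\ge g+P(X^\tau)-Q(X^\tau)-\eps n .
\end{equation}

We round with a deterministic version of the Frieze--Jerrum rounding into three parts. Its proof is in the appendix.

\begin{lemma}\label{lem:round}
Given a rational feasible matrix $X$, one can compute in polynomial time a list of partitions of $U$ such that, for $\tau$ drawn uniformly from the list and all $u,v\in U$,
\[
\beta X_{uv}-\eps\ \le\ \mathbb{E}\,[X^\tau_{uv}]\ \le\ \tfrac13+\tfrac23X_{uv}+\eps .
\]
\end{lemma}

\begin{mechanism}\label{mech:main}
Apply Mechanism~\ref{mech:settle} to the following algorithm $\alg$. If $n<\eps^{-3}$, return an optimum found by exhaustive search. If the instance is not critical for any other reason, return $\kappa$. On a critical instance, do the following for each profile.
\begin{enumerate}
\item Compute a best frame with this profile.
\item Compute the partition of $U$ given by Lemma~\ref{lem:forest} below.
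\item Compute a rational feasible $X$ that maximizes $P(X)-Q(X)$ up to an additive error of $1$, and the partitions of $U$ given by Lemma~\ref{lem:round}.
\end{enumerate}
Among all the partitions $\tau$ computed, choose one that maximizes $\SW(\hat\tau)$, and return $\hat\tau$.
\end{mechanism}

\begin{theorem}\label{thm:main}
For $\FA$ preferences, Mechanism~\ref{mech:main} is deterministic and NOM, runs in polynomial time, and is a $32/21$-approximation. On symmetric instances it is a $4/3$-approximation.
\end{theorem}

To prove both ratios at once, put $r=2$ if the instance is symmetric and $r=1$ otherwise. Any two neighbors are then joined by at least $r$ arcs. We first show that the frames can be enumerated, and that one of them leads to an upper bound on the optimum.

\begin{lemma}\label{lem:frames}
There are polynomially many profiles, and a best frame for each of them can be computed in polynomial time.
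\end{lemma}
\begin{proof}
By~\eqref{eq:hubs}, $|B|$ is bounded by a constant. So there are constantly many partitions of $B$, and at most $n^{|B|}$ vectors of anchor sizes for each. Fix a partition of $B$. A small component can be distributed in at most $(k+1)^{1/\eps}$ ways. The choice determines, independently of the other components, how many of the arcs incident to the component lie inside parts, and how much each anchor grows. Process the small components one at a time, and keep for each attainable vector of anchor sizes a choice with the most arcs inside parts.
\end{proof}

\begin{lemma}\label{lem:right}
For some profile, every best frame satisfies
\[
g\ge r(s-k)\qquad\text{and}\qquad g+\max_{X\ \mathrm{feasible}}\big(P(X)-Q(X)\big)\ge\opt-5 .
\]
\end{lemma}
\begin{proof}
Let $\pi^*$ be an optimum. For each $C\in\pi^*$, consider the components of the subgraph induced by $C\cap(B\cup S)$. Take those that contain a hub as anchors, and leave all other agents of $S$ free. This defines a frame, with $g^*$ arcs inside its parts. Each anchor is connected, so $g^*\ge r(s-k)$.

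Each anchor lies within a coalition of $\pi^*$, so $\pi^*$ induces a partition $\tau^*$ of $U$. Consider an arc inside a coalition of $\pi^*$. If it has an endpoint in $L$, it is counted by $P(X^{\tau^*})$. Otherwise it lies in one of the components above. That component is either an anchor or a connected set of free agents, and in the second case it lies within one small component. In both cases the arc is counted by $g^*$. Therefore
\[
f_{\pi^*}\le g^*+P(X^{\tau^*}),\qquad \frac1n\sum_{C\in\pi^*}|C|^2\ge Q(X^{\tau^*}),
\]
where the second inequality just omits the free agents. Since $f_{\pi^*}/n<4$, equation~\eqref{eq:sw} gives $\opt\le g^*+P(X^{\tau^*})-Q(X^{\tau^*})+5$. A best frame with the same profile has the same $s$, $k$, $P$ and $Q$, and has $g\ge g^*$.
\end{proof}

The next two lemmas bound the welfare of the two kinds of candidates. The first uses a standard way of cutting a tree.

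\begin{lemma}\label{lem:forest}
For every frame, one can compute in polynomial time a partition $\tau$ of $U$ with
\[
\SW(\hat\tau)\ge g+r\ell-Z-6\eps n .
\]
\end{lemma}
\begin{proof}
Take a rooted spanning tree of each large component. There are at most $\eps n$ such components, so this forest has at least $\ell-\eps n$ edges.

While some tree has more than $\eps n$ vertices, choose in it a deepest vertex whose subtree has more than $\eps n$ vertices, and delete all forest edges at this vertex. It is not a hub, so fewer than $\eps^2n$ edges are deleted. Its subtree falls into trees with at most $\eps n$ vertices each, which are never touched again. Hence there are at most $1/\eps$ rounds, and at least $\ell-2\eps n$ edges survive.

Let $\tau$ consist of the resulting trees and of each anchor on its own. Then $P(X^\tau)\ge r(\ell-2\eps n)\ge r\ell-4\eps n$ and $Q(X^\tau)\le Z+\eps n$. Now apply~\eqref{eq:extend}.
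\end{proof}

\begin{lemma}\label{lem:color}
For every frame and every rational feasible $X$, the list of Lemma~\ref{lem:round} contains a partition $\tau$ with
\[
\SW(\hat\tau)\ge g+\beta P(X)-\tfrac23Q(X)-\tfrac13(\ell+s)-6\eps n .
\]
\end{lemma}
\begin{proof}
Draw $\tau$ uniformly from the list. Since $|E|<4n$, we have $\mathbb{E}\,P(X^\tau)\ge\beta P(X)-4\eps n$. Since $\sum_um_u=\ell+s\le n$, we also have
\[
\mathbb{E}\,Q(X^\tau)\le\Big(\frac13+\eps\Big)\frac{(\ell+s)^2}{n}+\frac23Q(X)\le\frac{\ell+s}{3}+\frac23Q(X)+\eps n .
\]
By~\eqref{eq:extend}, the claimed bound holds in expectation, and hence for some $\tau$.
\end{proof}

We now combine the two bounds with weights that make $\ell$ cancel.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the coordinates above the diagonal, the feasible matrices form a convex subset of the unit cube. This set has a polynomial-time separation oracle, and it contains the ball of radius $1/4$ around the point with all coordinates $1/2$. The ellipsoid method~\cite{GLS88} therefore finds the matrix of Step~3 in polynomial time. With Lemmas~\ref{lem:round}, \ref{lem:frames} and~\ref{lem:forest}, this shows that $\alg$ is a deterministic polynomial-time algorithm. By Theorem~\ref{thm:nom}, it remains to bound the welfare $V$ of its output.

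If the instance is not critical, then $V\ge\frac34\opt$, by exhaustive search or by Lemma~\ref{lem:easy}. Otherwise, consider the profile of Lemma~\ref{lem:right}, with the frame and the matrix $X$ computed for it. Write $P=P(X)$ and $Q=Q(X)$, so that
\begin{equation}\label{eq:upper}
g+P-Q\ge\opt-6 .
\end{equation}
Adding the bound of Lemma~\ref{lem:forest} to $3r$ times the bound of Lemma~\ref{lem:color} gives
\[
(3r+1)(V+6\eps n)\ \ge\ (3r+1)g+3r\beta P-2rQ-rs-Z\ =\ 3r\beta\,(g+P-Q)+R,
\]
where
\[
R=3r(1-\beta)\,g+(g-rs)+r(3\beta-2)\,Q-Z .
\]
We know that $g\ge r(s-k)\ge0$, $Q\ge Z$, $r\ge1$ and $\frac23<\beta<1$. Therefore
\begin{align*}
R&\ge3(1-\beta)(s-k)-rk+(3\beta-2)Z-Z\\
&=3(1-\beta)(s-Z)-\big(3(1-\beta)+r\big)k\ \ge\ -(r+1)k,
\end{align*}
where the last step uses $Z\le s$.

Put $\alpha=3r\beta/(3r+1)$. We have $(r+1)/(3r+1)\le\frac12$, and $k\le8\eps n$ by~\eqref{eq:hubs}. Moreover, $6\le\eps n$, and $n\le8\,\opt$ by Lemma~\ref{lem:easy}. With~\eqref{eq:upper} we obtain
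\[
V\ \ge\ \alpha\,(\opt-6)-6\eps n-\frac k2\ \ge\ \alpha\,\opt-11\eps n\ \ge\ (\alpha-88\eps)\,\opt .
\]
For $r=1$ we have $\alpha-88\eps>0.6563>21/32$. For $r=2$ we have $\alpha-88\eps>0.7501>3/4$.
\end{proof}

\section{Conclusions}
For $\FA$ preferences, deterministic NOM mechanisms can approximate the social welfare in polynomial time exactly as well as deterministic algorithms can. The best such ratio is at most $32/21$ and, unless $\mathrm{P}=\mathrm{NP}$, at least $1+1/20000$. We have not determined its value. By Theorem~\ref{thm:nom}, any better deterministic algorithm immediately gives a better NOM mechanism.

Mechanism~\ref{mech:main} is far too slow for practical use, and it would be useful to go below ratio $2$ with a running time close to that of Mechanism~\ref{mech:two}. Our reduction uses one-way friendships, so it also leaves open whether symmetric instances admit an approximation scheme.

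\begin{thebibliography}{99}
\bibitem{ABI86} N.~Alon, L.~Babai, and A.~Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{Journal of Algorithms}, 7(4), 1986.
\bibitem{Ben03} V.~Bentkus. On the dependence of the Berry--Esseen bound on dimension. \emph{Journal of Statistical Planning and Inference}, 113(2), 2003.
\bibitem{CGW05} M.~Charikar, V.~Guruswami, and A.~Wirth. Clustering with qualitative information. \emph{Journal of Computer and System Sciences}, 71(3), 2005.
\bibitem{DJPSY94} E.~Dahlhaus, D.~S. Johnson, C.~H. Papadimitriou, P.~D. Seymour, and M.~Yannakakis. The complexity of multiterminal cuts. \emph{SIAM Journal on Computing}, 23(4), 1994.
\bibitem{KPW04} E.~de~Klerk, D.~V. Pasechnik, and J.~P. Warners. On approximate graph colouring and MAX-$k$-CUT algorithms based on the $\vartheta$-function. \emph{Journal of Combinatorial Optimization}, 8(3), 2004.
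\bibitem{DBHS06} D.~Dimitrov, P.~Borm, R.~Hendrickx, and S.~C. Sung. Simple priorities and core stability in hedonic games. \emph{Social Choice and Welfare}, 26(2), 2006.
\bibitem{DG80} J.~H. Dr\`eze and J.~Greenberg. Hedonic coalitions: Optimality and stability. \emph{Econometrica}, 48(4), 1980.
\bibitem{EFV25} E.~Elkind, M.~Flammini, and G.~Varricchio. Maximizing the egalitarian welfare in friends and enemies games. arXiv:2512.20261, 2025.
\bibitem{FeFV25} D.~Ferraioli, M.~Fomenko, and G.~Varricchio. Non-obvious manipulability in additively separable and fractional hedonic games. arXiv:2505.13642, 2025.
\bibitem{FFV25} M.~Flammini, M.~Fomenko, and G.~Varricchio. Non-obvious manipulability in hedonic games with friends appreciation preferences. arXiv:2501.00976, 2025.
\bibitem{FKV22} M.~Flammini, B.~Kodric, and G.~Varricchio. Strategyproof mechanisms for friends and enemies games. \emph{Artificial Intelligence}, 302, 2022.
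\bibitem{FJ97} A.~Frieze and M.~Jerrum. Improved approximation algorithms for MAX $k$-CUT and MAX BISECTION. \emph{Algorithmica}, 18(1), 1997.
\bibitem{GM26} D.~Garc\'ia-Soriano and A.~Miyauchi. Hermite brings a laptop: Analyzing Frieze--Jerrum rounding yields improved approximations for clustering problems. arXiv:2609.35453, 2026.
\bibitem{GW04} M.~X. Goemans and D.~P. Williamson. Approximation algorithms for MAX-3-CUT and other problems via complex semidefinite programming. \emph{Journal of Computer and System Sciences}, 68(2), 2004.
\bibitem{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{Has01} J.~H\aa stad. Some optimal inapproximability results. \emph{Journal of the ACM}, 48(4), 2001.
\bibitem{KMM21} Y.~Kawase, T.~Matsui, and A.~Miyauchi. Additive approximation algorithms for modularity maximization. \emph{Journal of Computer and System Sciences}, 117, 2021.
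\bibitem{MR99} S.~Mahajan and H.~Ramesh. Derandomizing approximation algorithms based on semidefinite programming. \emph{SIAM Journal on Computing}, 28(5), 1999.
\bibitem{PS26} M.~Pagano and A.~Schlenga. Nash welfare in additively separable hedonic games. arXiv:2605.19030, 2026.
\bibitem{PV22} A.~Psomas and P.~Verma. Fair and efficient allocations without obvious manipulations. In \emph{NeurIPS}, 2022.
\bibitem{Swamy04} C.~Swamy. Correlation clustering: Maximizing agreements via semidefinite programming. In \emph{SODA}, 2004.
\bibitem{TM20} P.~Troyan and T.~Morrill. Obvious manipulations. \emph{Journal of Economic Theory}, 185, 2020.
\end{thebibliography}

\appendix
\section{Appendix}
Here we prove Lemma~\ref{lem:round}. Throughout the appendix, $\pi$ denotes the circle constant.

\subsection{Gaussian Rounding into Three Parts}
Let $\gamma_1,\gamma_2,\gamma_3$ be independent standard Gaussian vectors. The rounding of~\cite{FJ97} gives a unit vector $y$ the color $j$ that maximizes $\langle\gamma_j,y\rangle$. It is known~\cite{KPW04,GW04} that two unit vectors with inner product $x$ receive the same color with probability
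\[
p(x)=\frac13+\frac{3}{4\pi^2}\Big(\arccos^2(-x)-\arccos^2(x/2)\Big).
\]

\begin{lemma}\label{lem:p}
For all $x\in[0,1]$, we have $\beta x\le p(x)\le\frac13+\frac23x$.
\end{lemma}
\begin{proof}
The expression in large parentheses equals
\[
\pi\big(\arcsin x+\arcsin(x/2)\big)+\arcsin^2x-\arcsin^2(x/2).
\]
The power series of $\arcsin$, and hence that of $\arcsin^2$, has nonnegative coefficients. Subtracting $\arcsin^2(x/2)$ from $\arcsin^2x$ multiplies the coefficient of $x^j$ by $1-2^{-j}$. So $p$ has nonnegative coefficients and is convex on $[0,1]$. As $p(0)=\frac13$ and $p(1)=1$, the upper bound follows.

For the lower bound we use the tangent at $x_0=0.861$. We have
\[
p'(x)=\frac3{4\pi^2}\left(\frac{2\arccos(-x)}{\sqrt{1-x^2}}+\frac{\arccos(x/2)}{\sqrt{1-x^2/4}}\right).
\]
Up to errors of at most $10^{-5}$,
\begin{align*}
\arccos(-x_0)&=2.60803, & \sqrt{1-x_0^2}&=0.50860,\\
\arccos(x_0/2)&=1.12575, & \sqrt{1-x_0^2/4}&=0.90259 .
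\end{align*}
Hence $p(x_0)>0.75389$ and $0.8740<p'(x_0)<0.8742$. At $x=0$ the tangent exceeds $0.75389-0.861\cdot0.8742>0$. At $x=1$ it exceeds $0.75389+0.139\cdot0.8740>\beta$. So the tangent lies above $\beta x$ on $[0,1]$, and by convexity so does $p$.
\end{proof}

\subsection{Deterministic Rounding: Proof of Lemma~\ref{lem:round}}
Roundings of this kind were derandomized in~\cite{MR99}. We need only a constant additive error for each pair, so a short argument suffices. It uses two known facts.
\begin{itemize}
\item In time polynomial in $d$, one can construct a multiset $\Omega\subseteq\{-1,1\}^d$ of polynomial size such that the coordinates of a uniform element are unbiased and $4$-wise independent~\cite{ABI86}.
\item There is a constant $c$ with the following property~\cite{Ben03}. Let $Y_1,\dots,Y_t\in\mathbb{R}^6$ be independent and identically distributed, with mean zero and identity covariance. Then, for every convex Borel set $K$, the probability that $t^{-1/2}\sum_hY_h\in K$ differs from the standard Gaussian measure of $K$ by at most $c\,\mathbb{E}\|Y_1\|^3/\sqrt t$.
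\end{itemize}

The lemma is trivial if $|U|\le1$. Otherwise, we first find rational vectors $y_u\in\mathbb{Q}^d$, with $d\ge2$, such that $\langle y_u,y_v\rangle=X_{uv}$. Symmetric Gaussian elimination gives $X=WDW^{\top}$ with rational $W$ and a nonnegative rational diagonal matrix $D$. Each diagonal entry $a/b=ab/b^2$ is a sum of polynomially many rational squares: expand $ab$ in binary, and note that a power of $2$ is a square or twice a square. Repeating and scaling the columns of $W$ accordingly gives a matrix whose rows are the required vectors. We add a zero coordinate if needed.

Fix an integer $t\ge(102c/\eps)^2$. For $j\in\{1,2,3\}$ and $h\in\{1,\dots,t\}$, draw $\xi_{j,h}$ independently and uniformly from $\Omega$. Give the unit $u$ the smallest color $j$ that maximizes $\langle\sum_h\xi_{j,h},\,y_u\rangle$. The list contains the partition into color classes for each of the $|\Omega|^{3t}$ possible draws. Since $t$ is a constant, the list is computed in polynomial time.

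Fix $u,v\in U$, and let $b_1,b_2$ be an orthonormal basis of a plane that contains $y_u$ and $y_v$. Define
\[
Y_h=\big(\langle\xi_{j,h},b_i\rangle\big)_{j\le3,\ i\le2}\in\mathbb{R}^6 .
\]
These vectors are independent and identically distributed, with mean zero and identity covariance. By $4$-wise independence, each coordinate has fourth moment at most $3$. Hence $\mathbb{E}\|Y_h\|^4\le6\cdot6\cdot3=108$, and $\mathbb{E}\|Y_h\|^3\le108^{3/4}<34$.

For each $j$, the event that both $u$ and $v$ receive color $j$ is given by homogeneous linear inequalities in $t^{-1/2}\sum_hY_h$. These define a convex set. Its Gaussian measure is the probability of the same event under the Gaussian rounding, where ties have probability zero. Summing over the three colors gives
\[
\big|\mathbb{E}\,[X^\tau_{uv}]-p(X_{uv})\big|\le3\cdot34\,c/\sqrt t\le\eps .
\]
Since $X_{uv}\in[0,1]$, Lemma~\ref{lem:p} completes the proof. \qed

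\end{document}
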